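\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^1}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}[1]{\mathrm{e}^{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[The high-frequency limit of bathymetry optimization]{The high-frequency limit of bathymetry optimization in a convex region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

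\begin{abstract}
We study the design of a sea bottom that controls the energy of time-harmonic long waves. The waves solve a planar Helmholtz equation with the Sommerfeld condition. In a bounded convex region, the depth is any measurable function between two positive bounds, one below and one above the surrounding depth. We determine all the energy densities that frequency-dependent bathymetries can produce in the high-frequency limit, among waves that stay bounded in $L^2$ near the design region. They form a convex set, described by conservation of the flux and a speed limit. A single family of bathymetries can realize independently chosen limits for any finite number of incident plane waves. For damping costs with a sufficiently regular weight that is positive near the design region, the global infimum therefore converges to the value of a minimal flow problem, given by a least-time formula. Any prescribed accuracy is reached with a total variation bounded independently of the frequency. In the geometry of the damping test of Cocquet, Riffo and Salomon, the optimal cost tends to $7/16$ of the cost of the flat bottom.
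\end{abstract}

\maketitle

\section{Introduction}

A variable sea bottom refracts and reflects long waves, so it can be shaped to keep their energy away from a given area. In the linear shallow water regime, a time-harmonic wave solves
\[
\dv((1+q)\nabla\psi)+k^2\psi=0,
\]
where $1+q$ is the normalized depth. Cocquet, Riffo and Salomon \cite{CRS} studied the optimization of $q$ under pointwise bounds. They obtained the existence of minimizers and the convergence of finite element approximations when the total variation of $q$ is bounded or penalized. They also computed a bathymetry that reduces $\int_{\Omega_0}|\psi|^2$ on a square $\Omega_0$ containing the design region. This bathymetry oscillates strongly, and it damps the wave best over the design region itself. Their work leaves open how much damping is possible, where an optimal bottom sends the energy, and how much is lost by bounding the total variation.

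These questions concern the global minimum of a nonconvex problem. Existence and approximation theorems \cite{CRS,HM} do not give its value, and descent methods \cite{CRS,SS} only look for local minimizers. In photonics, lower bounds for similar problems are obtained from Lagrange duality and conservation laws, see \cite{AVB} and the survey \cite{MM}. In general they are not known to be attained. On the constructive side, periodic bars reflect or deflect water waves by Bragg resonance \cite{Mei,CJA}, as thick holograms do for light \cite{Kog}. Optimal transport is known to govern some design problems of geometrical optics \cite{GO,Wang}, where the ray model and the type of device are prescribed. Finally, the high-frequency limit of the Helmholtz equation is well understood in a fixed smooth nontrapping medium \cite{BCKP,Burq,GSW}. That theory does not apply to optimal bathymetries, which depend on $k$ and may be rough, resonant, or oscillating on any scale.

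We determine here the limit of the optimization problem as $k\to\infty$, for a bounded convex design region $\Omega$ and depths in $[\alpha,c^2]$, with $0<\alpha<1<c$. This regime describes a design region that is many wavelengths wide. It is compatible with a wavelength that is large compared to the depth.

Our main result describes all the weak limits of $|\psi|^2$, for waves that stay bounded in $L^2$ near $\Ob$. Outside $\Omega$, energy moves along straight lines at unit speed. Inside, it is conserved and moves at speed at most $c$ (Theorem \ref{thm:nec}). \emph{There is no other constraint}: every energy density that obeys these rules is attained, and finitely many incident directions can be controlled independently by the same bathymetry (Theorem \ref{thm:suf}). The damping problem thus converges to a linear program of Beckmann type \cite{Beck,San} (Theorem \ref{thm:opt}). For instance, if $\Omega_0\supset\Ob$ is bounded, open and convex, then
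\begin{equation}\label{eq:intro}
\lim_{k\to\infty}\inf_q\int_{\Omega_0}|\psi|^2dx
=|\Omega_0\cap\cL_d|+\int_{\partial\Omega}\min_{z\in\Ob}\Big(\frac{|x-z|}{c}+\dist(z,\partial\Omega_0)\Big)d\nu_d(x).
\end{equation}
Here $\cL_d$ is the region that the incident rays reach without meeting $\Ob$, and $\nu_d$ is the incident flux on $\partial\Omega$. The infimum is over all measurable bathymetries. It is approached to any given accuracy by smooth ones whose slopes are bounded independently of $k$.

Most of the work lies in the construction. We add to a smooth nontrapping bottom a finite network of thin strips of ripples, of height and wavelength $O(1/k)$. Each strip transfers a beam from one direction to another. This is the mechanism of Kogelnik's transmission grating \cite{Kog}. The strips that receive the incident wave emit it at a grazing angle, which compresses it into narrow beams. These beams can then be routed without unwanted Bragg resonances. We bound the exact solution by the contradiction argument of Burq \cite{Burq}, using an escape function that takes equal values at Bragg-coupled points. The same function shows that no energy is left outside the intended beams. Reading $\int|\psi|^2$ as a dwell time goes back to Smith \cite{Smith}, and the lower bound in \eqref{eq:intro} is in the spirit of Wigner's causality bound \cite{Wig}.

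We use the exact radiation condition. The impedance condition that approximates it in \cite{CRS} would reflect oblique rays even as $k\to\infty$. Our results give no rate of convergence, and they do not cover nonconvex design regions or a continuum of incident directions.

Section \ref{sec:pb} introduces the optimization problem and its limit. Section \ref{sec:nec} derives the constraints obeyed by every sequence of bathymetries. Section \ref{sec:net} analyzes networks of ripples, and Section \ref{sec:conv} uses them to prove attainability and convergence. Examples are given in Section \ref{sec:ex}.

\section{The optimization problem and its limit}\label{sec:pb}

\subsection{Helmholtz formulation}
Let $\Omega\subset\R^2$ be a nonempty bounded open convex set. We fix $0<\alpha<1$ and $\Lambda>0$, and put $c=\sqrt{1+\Lambda}$. The admissible sets are
\begin{align*}
U&=\{q\in L^\infty(\R^2)\ |\ \alpha-1\le q\le\Lambda \text{ in }\Omega,\ q=0\text{ outside }\Omega\},\\
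U_\kappa&=\{q\in U\ |\ |Dq|(\R^2)\le\kappa\},
\end{align*}
where $|Dq|$ is the total variation. For $q\in U$, $k>0$ and $d\in\Sp$, the total wave $\psi=\psi(q,k,d)\in H^1_{loc}(\R^2)$ solves
\begin{equation}\label{eq:H}
\dv((1+q)\nabla\psi)+k^2\psi=0\quad\text{in }\R^2,
\end{equation}
and $\psi-\e{\ii kd\cdot x}$ is outgoing, that is, it satisfies the Sommerfeld condition. This problem is well posed by Rellich's lemma, unique continuation in the plane \cite{Ale} and the Fredholm alternative.

Given distinct directions $d_1,\dots,d_N$ and weights $W_1,\dots,W_N$, the damping problem is to minimize
\begin{equation}\label{eq:J}
J_k(q)=\sum_{n=1}^N\int_{\R^2}W_n\,|\psi(q,k,d_n)|^2\,dx .
\end{equation}

Convergence of measures always means convergence against continuous functions with compact support. This topology is metrizable on nonnegative Radon measures, and we write $\dist$ for a compatible metric. We denote by $\pi$ the projection $(x,\xi)\mapsto x$.

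\subsection{Admissible energy densities}
The region lit by the direction $d$ is
\[
\cL_d=\{x\in\R^2\ |\ x-td\notin\Ob\text{ for all }t\ge0\}.
\]
For $y\in I_d=\{x\cdot d^\perp\ |\ x\in\Ob\}$, let $x_d(y)$ be the first point of the line $t\mapsto yd^\perp+td$ that belongs to $\Ob$. The map $x_d$ is continuous on $I_d$, by convexity. The incident flux $\nu_d$ is the image under $x_d$ of the Lebesgue measure on $I_d$.

\begin{definition}\label{def:E}
The set $\cE_d$ consists of the measures
\begin{equation}\label{eq:e}
e=\one_{\cL_d}\,dx+\rho+\int_{\Ob\times\Sp}\int_0^\infty\delta_{z+t\omega}\,dt\,dm(z,\omega),
\end{equation}
where $\rho$ and $m$ are finite nonnegative measures on $\Ob$ and $\Ob\times\Sp$ for which there is an $\R^2$-valued measure $j$ with
\begin{equation}\label{eq:flow}
\dv j=\nu_d-\pi_*m\quad\text{in }\R^2,\qquad |j|\le c\,\rho .
\end{equation}
\end{definition}

The three terms of \eqref{eq:e} are the incident energy, the energy carried through the design region, and the radiated energy. The set $\cE_d$ is convex and does not depend on $\alpha$.

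\subsection{Paths and the least-time formula}
A \emph{path} is a $c$-Lipschitz curve $\Gamma:[0,\infty)\to\R^2$, together with $t_\Gamma\ge0$ and $\omega_\Gamma\in\Sp$, such that
\[
\Gamma([0,t_\Gamma])\subset\Ob,\qquad \Gamma(t)=\Gamma(t_\Gamma)+(t-t_\Gamma)\omega_\Gamma\quad\text{for }t\ge t_\Gamma .
\]
The paths with $t_\Gamma\le T$ form a compact metric space $\cC_T$, for the locally uniform convergence of $\Gamma$ and the convergence of $(t_\Gamma,\omega_\Gamma)$. The occupation measure $[\Gamma]=\int_0^\infty\delta_{\Gamma(t)}dt$ is continuous on $\cC_T$.

Let $\cP_d$ be the convex set of all measures
\[
\one_{\cL_d}\,dx+\int[\Gamma]\,dP(\Gamma),
\]
where $P$ is a nonnegative measure on some $\cC_T$ whose image under $\Gamma\mapsto\Gamma(0)$ is $\nu_d$. We have $\cP_d\subset\cE_d$. Indeed, take for $\rho$ and $j$ the $P$-integrals of $\int_0^{t_\Gamma}\delta_{\Gamma(t)}dt$ and $\int_0^{t_\Gamma}\Gamma'(t)\delta_{\Gamma(t)}dt$, and for $m$ the image of $P$ under $\Gamma\mapsto(\Gamma(t_\Gamma),\omega_\Gamma)$.

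The least weighted exit time from $x\in\Ob$ is
\[
T_W(x)=\inf\Big\{\int_0^\infty W(\Gamma(t))\,dt\ \Big|\ \Gamma\text{ is a path with }\Gamma(0)=x\Big\}.
\]
The next lemma is a version of the usual duality for minimal flows \cite{San}.

\begin{lemma}\label{lem:dual}
Let $W$ be a bounded Borel function with compact support whose restriction to $\Ob$ is continuous and nonnegative. Then
\[
\inf_{e\in\cE_d}\int W\,de=\inf_{e\in\cP_d}\int W\,de=\int_{\cL_d}W\,dx+\int T_W\,d\nu_d .
\]
\end{lemma}

\begin{proof}
The function $T_W$ is bounded. A path can be preceded by a segment of $\Ob$ travelled at speed $c$, so
\[
T_W(x)\le T_W(x')+c^{-1}|x-x'|\max_{[x,x']}W .
\]
Let $\Pi$ be the nearest point projection onto $\Ob$. Then $T_W\circ\Pi$ is Lipschitz, and $|\nabla(T_W\circ\Pi)|\le c^{-1}W\circ\Pi$ a.e. Testing \eqref{eq:flow} with mollifications of this function gives, in the limit,
\[
\int T_W\,d\nu_d-\int T_W(z)\,dm(z,\omega)\le c^{-1}\int W\,d|j|\le\int W\,d\rho .
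\]
Half-lines are paths, so $T_W(z)\le\int_0^\infty W(z+t\omega)dt$. This proves the lower bound on $\cE_d$.

Conversely, take a finite $\eta$-net of $\Ob$ and an $\eta$-optimal path from each of its points. From $x_d(y)$, go straight at speed $c$ to a nearest point of the net, chosen measurably, and follow the selected path. The cost is at most $T_W(x_d(y))+C\eta$. Integrating in $y$ gives the upper bound on $\cP_d$.
\end{proof}

\begin{lemma}\label{lem:dense}
The set $\cP_d$ is dense in $\cE_d$.
\end{lemma}

\begin{proof}
Otherwise, the Hahn--Banach theorem gives $e\in\cE_d$ and $W\in C_c(\R^2)$ such that $\int W\,de<\inf_{e'\in\cP_d}\int W\,de'$. If $W$ were negative at a point of $\Ob$, paths that wait there would make this infimum $-\infty$. Hence $W\ge0$ on $\Ob$, and we contradict Lemma \ref{lem:dual}.
\end{proof}

\section{High-frequency limit for arbitrary bathymetries}\label{sec:nec}

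\subsection{Semiclassical measures}
Put $h=1/k$, and let $\Op(b)$ be the semiclassical Weyl quantization of $b\in C_c^\infty(\R^2\times\R^2)$. When it acts on $L^2_{loc}$, we insert on both sides a cutoff equal to $1$ near $\pi(\supp b)$. We use the following standard facts \cite{Ger,Zw}.

\begin{itemize}
\item[(S1)] A sequence $u_h$ bounded in $L^2_{loc}$ has a subsequence and a nonnegative Radon measure $\mu$ such that $\langle\Op(b)u_h,u_h\rangle\to\int b\,d\mu$ and $\|\Op(b)u_h\|_{L^2}^2\to\int|b|^2d\mu$. If $h\nabla u_h$ is bounded in $L^2_{loc}$, then $|u_h|^2dx\to\pi_*\mu$.
\item[(S2)] Let $Q$ be a semiclassical differential operator with smooth coefficients and principal symbol $b_0$. Up to $O(h)$ in operator norm, $Q\Op(b)$ and $\Op(b)Q$ equal $\Op(b_0b)$, and $\frac{\ii}{h}[Q,\Op(b)]$ equals $\Op(\{b_0,b\})$.
\item[(S3)] For real $\varphi\in C_c^\infty$, $\e{-\ii\varphi/h}\Op(b)\e{\ii\varphi/h}=\Op(b(x,\xi+\nabla\varphi))+O(h)$.
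\item[(S4)] Over an open set where $(h^2\Delta+1)u_h=0$, the measure $\mu$ is carried by $|\xi|=1$, it satisfies $\xi\cdot\nabla_x\mu=0$, and $\operatorname{Im}(\overline{u_h}\,h\nabla u_h)\,dx\to\pi_*(\xi\mu)$.
\end{itemize}

Let $\theta$ be smooth and real on an open set $O$. Along a subsequence, $u_h\e{-\ii\theta/h}$ has a weak limit $A[\theta]$ in $L^2_{loc}(O)$, which we call an \emph{amplitude}. By (S3), $\e{-\ii\theta/h}\Op(b)u_h$ converges weakly to $b(x,\nabla\theta)A[\theta]$ when $b$ is supported over $O$. Lower semicontinuity of the norm and (S1) give
\begin{equation}\label{eq:lsc}
\mu\ \ge\ |A[\theta]|^2\,dx\otimes\delta_{\xi=\nabla\theta(x)} .
\end{equation}

\subsection{The incoming part of the wave}
Consider the open set
\[
\mathcal I=\{(x,\xi)\ |\ \xi\neq0,\ x-t\xi\notin\Ob\text{ for all }t\ge0\}.
\]

\begin{lemma}\label{lem:in}
Let $u_h$ solve \eqref{eq:H} with $q=q_h\in U$, along a sequence $h\to0$. Assume that $u_h-\lambda_h\e{\ii d\cdot x/h}$ is outgoing, that $\lambda_h\to\lambda\ge0$, and that $u_h$ is bounded in $L^2$ on a neighborhood of $\Ob$. Then $u_h$ and $h\nabla u_h$ are bounded in $L^2_{loc}(\R^2)$. Every semiclassical measure of $u_h$ equals $\lambda^2dx\otimes\delta_{\xi=d}$ on $\mathcal I$, and $A[d\cdot x]=\lambda$ on $\cL_d$.
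\end{lemma}

\begin{proof}
Caccioppoli's inequality bounds $h\nabla u_h$ on a smaller neighborhood of $\Ob$. Let $\chi$ be a cutoff supported there and equal to $1$ near $\Ob$, and put $w_h=u_h-\lambda_h\e{\ii d\cdot x/h}$. Then
\[
(1-\chi)w_h=\Phi_k*f_h,\qquad f_h=2\nabla\chi\cdot\nabla w_h+w_h\Delta\chi,\qquad \Phi_k(x)=\tfrac{\ii}{4}H_0^{(1)}(k|x|),
\]
and $\|f_h\|_{L^2}=O(k)$. The free cutoff resolvent has norm $O(1/k)$ on $L^2$ (see e.g.\ \cite{GSW}). Hence $u_h$ is bounded in $L^2_{loc}$, and so is $h\nabla u_h$ by Caccioppoli's inequality.

Given $(x_0,\xi_0)\in\mathcal I$, choose $\chi$ whose support misses the half-line $x_0-t\xi_0$, $t\ge0$. For $x$ near $x_0$ and $x'\in\supp\chi$, the kernel $\Phi_k(x-x')$ is $\e{\ii|x-x'|/h}$ times a function whose derivatives are bounded uniformly in $h$. The gradient $(x-x')/|x-x'|$ of the phase stays away from $\xi_0$. By nonstationary phase, $\Op(b)w_h\to0$ for $b$ supported near $(x_0,\xi_0)$. The measures of $w_h$ therefore vanish on $\mathcal I$. This gives the claim on $\mu$. The claim on the amplitude follows from \eqref{eq:lsc} applied to $w_h$.
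\end{proof}

\subsection{Conservation of the flux and the speed limit}

\begin{theorem}\label{thm:nec}
Let $q_k\in U$ and $\psi_k=\psi(q_k,k,d)$, along a sequence $k\to\infty$. Assume that $\psi_k$ is bounded in $L^2$ on a neighborhood of $\Ob$. Then $\psi_k$ is bounded in $L^2_{loc}(\R^2)$, and every accumulation point of $|\psi_k|^2dx$ belongs to $\cE_d$.
\end{theorem}

\begin{proof}
The local bound follows from Lemma \ref{lem:in}. Put $a=1+q_k$ and $F_k=\overline{\psi_k}\,a\,h\nabla\psi_k$. This field is bounded in $L^1_{loc}$. Along a subsequence, $|\psi_k|^2dx\to e$, $\operatorname{Im}F_k\,dx\to F$, and $\psi_k$ has a semiclassical measure $\mu$. Equation \eqref{eq:H} gives
\[
h\dv F_k=a|h\nabla\psi_k|^2-|\psi_k|^2 .
\]
The imaginary part yields $\dv F=0$, and the real part yields $a|h\nabla\psi_k|^2dx\to e$. Since
\[
|F_k|\le\frac c2\big(|\psi_k|^2+a|h\nabla\psi_k|^2\big),
\]
we obtain $|F|\le c\,e$. Let $\rho$ and $j$ be the restrictions of $e$ and $F$ to $\Ob$.

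Outside $\Ob$ we use (S4). On $\mathcal I$ we have $\mu=dx\otimes\delta_d$, which contributes $\one_{\cL_d}dx$ to $e$ and $d\,\one_{\cL_d}dx$ to $F$. Every other point of $(\R^2\setminus\Ob)\times\Sp$ can be written uniquely as $(z+t\omega,\omega)$, where $t>0$ and $z$ is the last point of this oriented line in $\Ob$. These coordinates are Borel. By convexity, the forward flow from such a point never meets $\Ob$, so $\mu$ is invariant under forward translations in $t$. It thus has the form $m\otimes dt$ on this set, with $m$ finite. This proves \eqref{eq:e}, together with
\[
F=d\,\one_{\cL_d}dx+j+\int\!\!\int_0^\infty\omega\,\delta_{z+t\omega}\,dt\,dm .
\]
The first and last terms have divergences $-\nu_d$ and $\pi_*m$. Hence \eqref{eq:flow} holds.
\end{proof}

\begin{rem}
The proof is unchanged if $1+q$ is replaced in $\Omega$ by a real symmetric matrix with eigenvalues in $[\alpha,c^2]$. Anisotropic homogenized media with these bounds are thus subject to the same constraints.
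\end{rem}

\section{Propagation through a network of ripples}\label{sec:net}

\subsection{Backgrounds, deflectors and networks}
We place the origin in $\Omega$. A \emph{background} is a smooth function $a_0$ such that
\[
1\le a_0<c^2,\qquad x\cdot\nabla a_0\le0,\qquad a_0=1\text{ outside a compact convex set }K\subset\Omega .
\]
Put $p=\frac12(a_0|\xi|^2-1)$ and $\Sigma=\{p=0\}$, and let
\[
H=a_0\,\xi\cdot\nabla_x-\tfrac12|\xi|^2\nabla a_0\cdot\nabla_\xi
\]
be the Hamiltonian field of $p$. A \emph{ray} is a complete trajectory of $H$ in $\Sigma$. Its projection is a unit speed geodesic of the metric $a_0^{-1}dx^2$, with Euclidean speed $\sqrt{a_0}$. Its \emph{reversal} is obtained by changing the signs of $\xi$ and $t$. On $\Sigma$ we have
\begin{equation}\label{eq:escape}
|\xi|\le1,\qquad H(x\cdot\xi)\ge1 .
\end{equation}
Every ray therefore crosses the surface $\cR=\Sigma\cap\{x\cdot\xi=0\}$ exactly once, transversally. We identify $\cR$ with the set of rays, and $\Sigma$ with $\cR\times\R$. In these coordinates $(\gamma,t)$ we have $H=\partial_t$. By \eqref{eq:escape}, all points with $t$ sufficiently negative belong to $\mathcal I$.

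A \emph{phase} is a smooth real solution of $a_0|\nabla\theta|^2=1$ on an open set.

\begin{definition}
A \emph{deflector} consists of a compact segment $S\subset\Omega$ and two phases $\theta,\theta'$ defined near $S$. We require that there be Cartesian coordinates $(s,\tau)$ with $S\subset\{s=0\}$ such that, on $S$,
\[
v:=a_0\partial_s\theta>0,\qquad v':=a_0\partial_s\theta'>0,\qquad\nabla\theta\ne\nabla\theta',\qquad\nabla\theta\cdot\nabla\theta'\ne0 .
\]
Its \emph{entry} and \emph{exit} are the graphs of $\nabla\theta$ and $\nabla\theta'$ over $S$. We denote their union by $Z^+$, and the image of $Z^+$ under $\xi\mapsto-\xi$ by $Z^-$.
\end{definition}

Consider finitely many deflectors, and let $Z$ be the union of all their sets $Z^\pm$. The \emph{switched ray} $z_{d,y}(t)$ equals $(yd^\perp+td,d)$ for very negative $t$. It follows $H$, and it jumps from $(x,\nabla\theta(x))$ to $(x,\nabla\theta'(x))$ whenever it reaches an entry. Its arcs between jumps are called \emph{legs} and are numbered from $0$.

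\begin{definition}
A background and a finite family of deflectors form a \emph{network} for $d_1,\dots,d_N$ if the following conditions hold.
\begin{itemize}
\item[(N1)] The sets $Z^\pm$ of all the deflectors are pairwise disjoint. They can be numbered $Z_1,Z_2,\dots$ so that every ray meets each of them at most once, and meets them in increasing order.
\item[(N2)] For each $d\in\{d_1,\dots,d_N\}$, the line $\R$ is the disjoint union of finitely many points and finitely many open intervals $Y$ with the following properties. The switched rays $z_{d,y}$, $y\in Y$, jump at the same finite sequence of deflectors, at interior points of the segments, and meet $Z$ only at these jumps. Their initial legs avoid $K$. Their $i$-th legs, if they end in a jump, lie on the graph of the gradient of one phase $\theta_i$, with $\theta_0=d\cdot x$. Near the endpoints of these legs, $\theta_i$ is the corresponding exit or entry phase.
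\end{itemize}
\end{definition}

The measure that the network is designed to produce is
\[
\mu_d=\int_\R\int_\R\delta_{z_{d,y}(t)}\,dt\,dy .
\]
A point of a leg determines the past of its switched ray: follow $H$ backward until $Z$ is met, undo the jump, and repeat. Hence different legs are disjoint in $\Sigma$.

We now define the bathymetry. Fix a smooth function $\Theta$ equal to $0$ on $(-\infty,-1]$ and to $\pi/2$ on $[1,\infty)$, and put $\Theta_\ell(s)=\Theta(s/\ell)$ for small $\ell>0$. For each deflector, let $\chi_\ell(\tau)$ be a smooth cutoff supported in the interior of $S$ and equal to $1$ at distance greater than $\ell$ from its endpoints. Set
\begin{equation}\label{eq:q}
g_\ell=\frac{2\sqrt{vv'}}{\nabla\theta\cdot\nabla\theta'}\,\chi_\ell(\tau)\,\partial_s\Theta_\ell(s),\qquad
R_h=\sum2g_\ell\cos\frac{\varphi}{h},\qquad
q_{k,\ell}=a_0-1+hR_h .
\end{equation}
The sum is over the deflectors, and $\varphi\in C_c^\infty(\R^2)$ equals $\theta'-\theta$ near $S$. For fixed $\ell$ and large $k$, the function $q_{k,\ell}$ belongs to $U\cap C_c^\infty(\Omega)$, and $\|\nabla q_{k,\ell}\|_{L^\infty}$ is bounded independently of $k$.

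Two distinct circles meet in at most two points. Thus, for $x\in\supp g_\ell$, the only pairs of points of $\Sigma$ over $x$ that differ by $\nabla\varphi(x)$ are
\begin{equation}\label{eq:bragg}
\{(x,\nabla\theta),(x,\nabla\theta')\}\qquad\text{and}\qquad\{(x,-\nabla\theta),(x,-\nabla\theta')\}.
\end{equation}
We call them \emph{Bragg pairs}. For small $\ell$ they lie in any given neighborhoods of $Z^+$ and $Z^-$, respectively.

\subsection{A uniform bound for the wave}

\begin{lemma}\label{lem:bragg}
Fix $\ell$. Let $u_h$ solve \eqref{eq:H} with $q=q_{k,\ell}$, be bounded in $L^2_{loc}$, and have semiclassical measure $\mu$. Then $\mu$ is carried by $\Sigma$, and $\int Hb\,d\mu=0$ for every real $b\in C_c^\infty(\Sigma)$ that is constant on each Bragg pair.
\end{lemma}

\begin{proof}
The coefficients are uniformly Lipschitz, so $h\nabla u_h$ and $h^2\nabla^2u_h$ are bounded in $L^2_{loc}$. The equation reads $(P_0+hV)u_h=0$, where
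\[
P_0=-h^2\dv(a_0\nabla\,\cdot\,)-1,\qquad V=-h^2\dv(R_h\nabla\,\cdot\,)=\sum\sum_\pm\e{\pm\ii\varphi/h}V_\pm .
\]
Each $V_\pm$ is a semiclassical differential operator with principal symbol $g_\ell\,\xi\cdot(\xi\pm\nabla\varphi)$. In particular $P_0u_h=O(h)$ in $L^2_{loc}$, so $\mu$ is carried by $\Sigma$.

Extend $b$ to a real function in $C_c^\infty(\R^2\times\R^2)$. Since $P_0+hV$ is symmetric, $\langle[P_0+hV,\Op(b)]u_h,u_h\rangle=0$. By (S2), it suffices to show that $\langle[V,\Op(b)]u_h,u_h\rangle\to0$. We treat one term with the sign $+$; the others are identical. By (S2) and (S3),
\[
[\e{\ii\varphi/h}V_+,\Op(b)]u_h=\e{\ii\varphi/h}\Op(r)u_h+O(h)
\]
in $L^2$, where
\[
r=g_\ell\,\xi\cdot(\xi+\nabla\varphi)\,\big(b(x,\xi)-b(x,\xi+\nabla\varphi)\big).
\]
By \eqref{eq:bragg}, $r(x,\xi)=0$ whenever both $(x,\xi)$ and $(x,\xi+\nabla\varphi)$ belong to $\Sigma$.

Take $\zeta\in C_c^\infty(\R)$ equal to $1$ near $0$, and write $r=r_1+r_2$ with $r_1=r\,\zeta(p(x,\xi+\nabla\varphi)/\eta)$. The symbol $\tilde r_2=r_2(x,\xi-\nabla\varphi)$ vanishes on $\Sigma$. Hence
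\[
\langle\e{\ii\varphi/h}\Op(r_2)u_h,u_h\rangle=\langle\e{\ii\varphi/h}u_h,\Op(\tilde r_2)u_h\rangle+O(h)\to0 .
\]
The upper limit of the contribution of $r_1$ is at most $C\|r_1\|_{L^2(\mu)}$, with $C$ independent of $\eta$. As $\eta\to0$, $r_1$ tends to $0$ at every point of $\Sigma$. Dominated convergence completes the proof.
\end{proof}

\begin{lemma}\label{lem:clock}
There is a smooth function $G$ on $\Sigma$, independent of $\ell$, such that $HG>0$, $G=t$ for large $|t|$, and $G$ is constant on each Bragg pair when $\ell$ is small.
\end{lemma}

\begin{proof}
If $Z_i$ is the set $Z^\pm$ of a deflector, put $G_i=i\pm s(x)$. Then $G_i=i$ and $HG_i>0$ on $Z_i$. Since $G_i$ does not depend on $\xi$, the last property holds if $G=G_i$ near each $Z_i$. The requirements on $G$ are preserved by partitions of unity in the variable $\gamma$, and $G=t$ is suitable on the open set of rays that miss $Z$. By compactness, it is enough to construct $G$ on $\cU\times\R$, for a neighborhood $\cU$ of a ray $\gamma_0$ that meets $Z$.

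Let $\gamma_0$ meet $Z_{i_1},\dots,Z_{i_r}$ at times $t_1<\dots<t_r$. By (N1), $i_1<\dots<i_r$. For small $\eta$ there is thus a smooth function $f$ with $f'>0$, equal to $G_{i_j}(\gamma_0,t)$ for $|t-t_j|\le2\eta$ and to $t$ for large $|t|$. Take $\zeta\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
\[
G(\gamma,t)=f(t)+\sum_j\zeta\Big(\frac{t-t_j}{\eta}\Big)\big(G_{i_j}(\gamma,t)-G_{i_j}(\gamma_0,t)\big).
\]
If $\cU$ is small, then $\partial_tG>0$ on $\cU\times\R$. Moreover, every point of $Z$ over $\cU$ then belongs to some $Z_{i_j}$ and satisfies $|t-t_j|<\eta$, so $G=G_{i_j}$ near it.
\end{proof}

Let $\gamma_y\in\cR$ be the ray that coincides with $z_{d,y}$ at very negative times.

\begin{lemma}\label{lem:flux}
For small fixed $\ell$, the waves $\psi(q_{k,\ell},k,d)$ are bounded in $L^2_{loc}$ as $k\to\infty$. Each of their semiclassical measures satisfies
\begin{equation}\label{eq:flux}
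\int\chi(\gamma)\,f(G)\,HG\,d\mu=\int_\R f(t)\,dt\int_\R\chi(\gamma_y)\,dy
\end{equation}
for all $f\in C_c(\R)$ and all $\chi\in C_c^\infty(\cR)$ equal to $1$ on the rays that pass over $\Ob$. In particular, these measures are locally bounded uniformly in $\ell$.
\end{lemma}

\begin{proof}
Let $u_h$ be as in Lemma \ref{lem:in}, with $q_h=q_{k,\ell}$ and measure $\mu$. For $f\in C_c^\infty(\R)$, Lemma \ref{lem:bragg} applies to $b=\chi f(G)$ and gives $\int\chi f'(G)HG\,d\mu=0$. The image of $\chi\,HG\,\mu$ under $G$ is therefore a constant multiple of the Lebesgue measure. We compute the constant at very negative $t$, where $G=t$ and $\mu=\lambda^2dx\otimes\delta_d$. This gives \eqref{eq:flux}, with the right-hand side multiplied by $\lambda^2$.

Let $B$ be an open ball containing $\Ob$. Suppose that $\|\psi\|_{L^2(B)}\to\infty$ along a sequence, and take $u_h=\psi/\|\psi\|_{L^2(B)}$. Then $\lambda=0$, so $\mu=0$ because $HG>0$. By (S1), $u_h\to0$ in $L^2(B)$, a contradiction. We may thus take $u_h=\psi$ and $\lambda=1$.
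\end{proof}

\subsection{Convergence to the switched rays}

\begin{theorem}\label{thm:net}
For every network and every $d\in\{d_1,\dots,d_N\}$,
\[
\lim_{\ell\to0}\ \limsup_{k\to\infty}\ \dist\big(|\psi(q_{k,\ell},k,d)|^2dx,\ \pi_*\mu_d\big)=0 .
\]
\end{theorem}

\begin{proof}
Take any sequence $\ell\to0$ and, for each $\ell$, any sequence $k\to\infty$. By Lemma \ref{lem:flux}, we can extract a semiclassical measure $\mu^\ell$, and amplitudes $A^\ell[\theta]$ for the finitely many phases of the network. By Lemma \ref{lem:flux} and \eqref{eq:lsc}, we can further assume that $\mu^\ell\to\mu^0$, and that $A^\ell[\theta]\rightharpoonup A^0[\theta]$ in $L^2_{loc}$. The limits satisfy \eqref{eq:lsc}, \eqref{eq:flux} and the conclusions of Lemma \ref{lem:in} with $\lambda=1$. By Lemma \ref{lem:bragg}, $\mu^0$ is invariant under $H$ outside $Z$. Since $\pi$ is proper on $\Sigma$, it suffices to prove that $\mu^0=\mu_d$.

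\emph{Step 1: equations for the amplitudes.}
Let $\theta$ be a phase, let $X=a_0\nabla\theta$, and let $\eta$ be a test function in the domain of $\theta$. Testing \eqref{eq:H} gives
\[
\frac1h\int\psi\,\big(h^2\dv(a_0\nabla\,\cdot\,)+1\big)(\eta\e{-\ii\theta/h})\,dx=\int R_h\,h\nabla\psi\cdot h\nabla(\eta\e{-\ii\theta/h})\,dx .
\]
The left-hand side tends to $-\ii\int A^\ell[\theta]\,(2X\cdot\nabla\eta+\eta\dv X)\,dx$. The right-hand side involves the functions $\vartheta=\theta\pm\varphi$. For these we have, after extraction,
\[
\e{-\ii\vartheta/h}h\nabla\psi\rightharpoonup\ii A^\ell[\vartheta]\nabla\vartheta ,
\]
because $h\nabla(\psi\e{-\ii\vartheta/h})\to0$ in distributions. By \eqref{eq:lsc}, $A^\ell[\vartheta]$ vanishes where $(x,\nabla\vartheta)\notin\Sigma$. Only Bragg pairs therefore contribute.

If the graph of $\nabla\theta$ over $\supp\eta$ misses $Z$, there is no contribution for small $\ell$. Consequently
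\begin{equation}\label{eq:transport}
\big(X\cdot\nabla+\tfrac12\dv X\big)A^0[\theta]=0\quad\text{on }\{x\ |\ (x,\nabla\theta(x))\notin Z\}.
\end{equation}

Now let $\theta,\theta'$ be the phases of a deflector, and work near an interior point of its segment. For small $\ell$ we have $\chi_\ell=1$ there. The other deflectors do not contribute, by the disjointness in (N1). We obtain
\[
(2X\cdot\nabla+\dv X)A^\ell[\theta]=-\ii g_\ell\,(\nabla\theta\cdot\nabla\theta')\,A^\ell[\theta'],
\]
and the same equation with $\theta$ and $\theta'$ exchanged. Put $B_\ell=\sqrt v\,A^\ell[\theta]$ and $B_\ell'=\sqrt{v'}A^\ell[\theta']$. By \eqref{eq:q}, the system becomes
\begin{equation}\label{eq:cm}
\partial_sB_\ell+MB_\ell=-\ii(\partial_s\Theta_\ell)B'_\ell,\qquad
\partial_sB'_\ell+M'B'_\ell=-\ii(\partial_s\Theta_\ell)B_\ell .
\end{equation}
Here $M$ and $M'$ are first order operators in $\tau$, with smooth coefficients independent of $\ell$.

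\emph{Step 2: complete transfer at a deflector.}
The singular terms of \eqref{eq:cm} cancel in the combination
\[
\partial_s\big(B_\ell\cos\Theta_\ell+\ii B'_\ell\sin\Theta_\ell\big)=-M(B_\ell\cos\Theta_\ell)-\ii M'(B'_\ell\sin\Theta_\ell).
\]
As $\ell\to0$, $\cos\Theta_\ell\to\one_{s<0}$ and $\sin\Theta_\ell\to\one_{s>0}$, boundedly and a.e. We can pass to the limit:
\[
\partial_s\big(\one_{s<0}B_0+\ii\one_{s>0}B_0'\big)=-M(\one_{s<0}B_0)-\ii M'(\one_{s>0}B'_0).
\]
After integration against a test function of $\tau$, the right-hand side is locally square integrable in $s$. The function in parentheses on the left is thus weakly continuous across $s=0$. On each side it solves a transport equation with smooth coefficients, and it is determined by its trace. Hence
\begin{equation}\label{eq:transfer}
B'_0(0^+,\tau)=-\ii B_0(0^-,\tau).
\end{equation}
In particular, the outgoing flux $v'|A^0[\theta']|^2d\tau$ equals the incoming flux $v|A^0[\theta]|^2d\tau$.

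\emph{Step 3: $\mu^0\ge\mu_d$.}
Fix an interval $Y$ from (N2). The maps that send $y\in Y$ to the successive jump points are compositions of flow maps between transversal segments. They are therefore diffeomorphisms onto open subintervals of the segments.

On the initial legs, $A^0[\theta_0]=1$ by Lemma \ref{lem:in} and \eqref{eq:transport}. By induction, \eqref{eq:transport} and \eqref{eq:transfer} show that $A^0[\theta_i]$ is smooth on the region swept by the $i$-th legs, that
\[
\dv\big(|A^0[\theta_i]|^2a_0\nabla\theta_i\big)=0
\]
there, and that the flux across the legs is $dy$. On this region, $|A^0[\theta_i]|^2dx$ is thus the image of $dy\,dt$. By \eqref{eq:lsc}, $\mu^0$ dominates the corresponding part of $\mu_d$. The same argument applies to the beginning of the last legs, and the inequality extends along them by invariance. Since different legs are disjoint, $\mu^0\ge\mu_d$.

\emph{Step 4: conclusion.}
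Along a switched ray, $\chi$ is constant, while $G$ is continuous and increases from $-\infty$ to $+\infty$. So $\mu_d$ also satisfies \eqref{eq:flux}. The nonnegative measure $\mu^0-\mu_d$ then annihilates all the functions $\chi f(G)HG$ with $\chi,f\ge0$. It must vanish.
\end{proof}

\section{Attainability and convergence results}\label{sec:conv}

\subsection{Every admissible energy density is attained}

\begin{theorem}\label{thm:suf}
Let $d_1,\dots,d_N$ be distinct directions, and let $e_n\in\cE_{d_n}$ for each $n$.
\begin{itemize}
\item[(a)] For every $\eta>0$ there are constants $k_\eta,C_\eta$ and bathymetries $q_k\in U\cap C_c^\infty(\Omega)$ such that, for all $k\ge k_\eta$ and all $n$,
\[
\|\nabla q_k\|_{L^\infty}\le C_\eta,\qquad\dist\big(|\psi(q_k,k,d_n)|^2dx,e_n\big)\le\eta .
\]
\item[(b)] There are bathymetries $q_k\in U\cap C_c^\infty(\Omega)$, $k>0$, such that $|\psi(q_k,k,d_n)|^2dx\to e_n$ as $k\to\infty$, for all $n$.
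\end{itemize}
\end{theorem}

\begin{proof}
Part (b) follows from (a) by a diagonal argument. By Lemma \ref{lem:dense}, we may assume that $e_n\in\cP_{d_n}$ is given by a measure $P_n$ on $\cC_T$. By Theorem \ref{thm:net}, it suffices to construct networks, depending on a small $\delta>0$, such that $\pi_*\mu_{d_n}\to e_n$ as $\delta\to0$. The constants in $O(\delta)$ below depend only on $\Omega$, $c$ and $T$.

\emph{Step 1: the background.}
Let $K=(1-\delta/2)\Ob$. Choose a background equal to $(1-\delta)^2c^2$ on $(1-\delta)\Ob$ and to $1$ outside $K$. One is obtained by composing a nonincreasing function with a positively homogeneous approximation of the gauge of $\Omega$ that is smooth away from the origin. Put $\lambda_0=\dist(K,\partial\Omega)$, so that $0<\lambda_0=O(\delta)$.

\emph{Step 2: the collectors.}
Fix $n$ and write $d=d_n$. Cut $I_d$ into intervals on which $x_d$ varies by at most $\delta$. Split the paths starting from each interval into finitely many Borel classes of diameter at most $\delta$. Pick a path $\Gamma_j$ in each class of positive $P_n$-mass, and cut the interval into subintervals $Y_j$ whose lengths are these masses. Then, as $\delta\to0$,
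\begin{equation}\label{eq:disc}
\sum_j|Y_j|\,[\Gamma_j]\to\int[\Gamma]\,dP_n,\qquad|\Gamma_j(0)-x_d(y)|\le\delta\quad\text{for }y\in Y_j .
\end{equation}
We may subdivide the $Y_j$ further, repeating the paths.

The points
\[
(1-\delta/2)x_d(y)-\lambda d,\qquad y\in I_d,\quad0<\lambda<\lambda_0,
\]
lie in $\Omega\setminus K$, upstream of $K$. If the $Y_j$ are short enough, there is a segment $S_j$ made of such points, perpendicular to $d$ and shorter than $\delta$, on which $x\cdot d^\perp$ ranges over $(1-\delta/2)\overline{Y_j}$. We call it a \emph{collector}. We may slightly change its height $x\cdot d$ and slightly tilt it, keeping this range. We arrange that $x\cdot d$ has disjoint ranges on the different collectors of the direction $d$. From now on, $j$ runs over the collectors of all the directions.

Let $\cR_{in}\subset\cR$ consist of the rays that come from infinity in one of the directions $d_n$, and of their reversals. It is a finite union of properly embedded smooth curves in the surface $\cR$, hence closed and nowhere dense. Call a finite family of rays \emph{generic} if its members and their reversals are pairwise distinct and lie outside $\cR_{in}$. Orient $S_j$, and let $\gamma_{j,1}$ be the ray that runs along it. Height and tilt are local coordinates for $\gamma_{j,1}$ in $\cR$, so we can make the family $(\gamma_{j,1})_j$ generic.

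\emph{Step 3: broken geodesics.}
Let $z\in\partial\Omega$ be the last point of $\Gamma_j$ in $\Ob$, and let $\omega$ be its final direction. Choose $z'\in\Omega$ with $|z'-z|<\lambda_0$. The half-line $z'+t\omega$, $t\ge0$, misses $K$, so it is a geodesic. Consider the following curve. It runs along $S_j$ and slightly beyond it, within $\Omega\setminus K$. It goes straight to $(1-\delta)\Gamma_j(0)$ and follows $(1-\delta)\Gamma_j$ until the exit time of $\Gamma_j$. It then goes straight to $z'$ and follows the half-line. The added straight parts are travelled at unit speed. This curve has speed at most $\sqrt{a_0}$, and it stays within $O(\delta)$ of $\Gamma_j$ at all times.

We replace its part between the first piece and the final half-line by a broken geodesic of the same duration. Cut time into very short steps. The positions at the ends of a step are at Riemannian distance at most its duration. By the intermediate value theorem, they can be joined by at most two minimizing geodesics whose total length is this duration. The resulting curve is uniformly as close as we wish to the previous one. Its vertices lie in $\Omega$, and the new pieces are shorter than half the injectivity radius.

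Let $\gamma_{j,i}$ be the ray carrying the $i$-th piece. We perturb, one vertex after another, the duration of the piece that ends there and the direction of the next one. When the two directions are transversal, these two parameters are local coordinates for the next ray in $\cR$. By arbitrarily small changes we can thus make the whole family $(\gamma_{j,i})_{j,i}$ generic, with no right angle at any vertex. Consecutive directions are then not collinear either. By continuous dependence, we can ensure that the final broken geodesic $\widetilde\Gamma_j$ satisfies
\begin{equation}\label{eq:close}
|\widetilde\Gamma_j(t)-\Gamma_j(t)|=O(\delta)\qquad\text{for }0\le t\le1/\delta .
\end{equation}

\emph{Step 4: the deflectors.}
Let $d$ be the incident direction of $S_j$. Let $\omega_\varepsilon$ be the direction of $S_j$, turned by a small angle $\varepsilon>0$ toward the downstream side, with $d\cdot\omega_\varepsilon\ne0$. Put $\theta_{j,0}=d\cdot x$ and $\theta_{j,1}=\omega_\varepsilon\cdot x$. These are phases outside $K$, and $(S_j,\theta_{j,0},\theta_{j,1})$ is a deflector. The beam that it emits has width $O(\varepsilon)$.

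For $i\ge2$, let $\theta_{j,i}$ be the Riemannian distance from a point of $\gamma_{j,i}$ lying slightly before the $i$-th piece. It is a phase near this piece, or near its initial point if the piece is the last one. At the vertex between pieces $i$ and $i+1$, we place a deflector with phases $\theta_{j,i}$ and $\theta_{j,i+1}$. Its segment is centered at the vertex and is perpendicular to the sum of the two directions.

Choose neighborhoods $\cU_{j,i}$ of the rays $\gamma_{j,i}$ such that they and their reversals are pairwise disjoint and miss $\cR_{in}$. We take the segments at the vertices very short, and then $\varepsilon$ very small. The exit at the beginning of piece $(j,i)$ and the entry at its end then lie over $\cU_{j,i}$, in disjoint time intervals and in this order. A ray meets each of them at most once. Indeed, it crosses the segment transversally, and the time interval is short or, for a collector, is one on which the ray is straight. The entries of the collectors lie over $\cR_{in}$.

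\emph{Step 5: verification of \textup{(N1)} and \textup{(N2)}.}
Number first the sets $Z^+$ of the collectors, by increasing height for each direction. Continue with the other sets $Z^+$, in their order along each $\widetilde\Gamma_j$. Finish with all the sets $Z^-$, in the reverse order. By Step 4, (N1) holds over the rays outside $\cR_{in}$.

A ray of $\cR_{in}$ can only meet entries of collectors and their reversals. Before it meets an entry, it is a straight half-line that avoids $K$. It therefore meets entries of one direction only, by increasing height. The symmetric statement holds for reversed entries. Suppose that it met a reversed entry before an entry, or at the same time. It would then be a full straight line that avoids $K$ and crosses a collector in its incident direction. This is impossible, since the collectors project into the projection of $K$. Hence (N1) holds.

An incident ray with $y\notin(1-\delta/2)I_d$ is a straight line that misses $Z$. If $y$ is interior to $(1-\delta/2)Y_j$, the ray first meets $Z$ at an interior point of $S_j$. As $\varepsilon\to0$, its next leg converges, uniformly in $y$, to a part of the first piece of $\widetilde\Gamma_j$. By transversality and induction, for small $\varepsilon$ it hits the interiors of all the segments placed along $\widetilde\Gamma_j$, and its legs stay in the domains of the phases $\theta_{j,i}$. By Step 4 it meets $Z$ nowhere else. Hence (N2) holds.

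\emph{Step 6: the limit $\delta\to0$.}
Up to a null set, the initial legs for the direction $d=d_n$ cover once a set lying between $\cL_d$ and $(1-\delta/2)\cL_d$. Their contribution to $\pi_*\mu_d$ tends to $\one_{\cL_d}dx$. The collector $S_j$ receives the flux $(1-\delta/2)|Y_j|$. For small $\varepsilon$, the switched rays leaving it satisfy \eqref{eq:close} in place of $\widetilde\Gamma_j$, with time counted from the first jump. By \eqref{eq:escape}, they leave any fixed ball for good after a time bounded independently of $\delta$. Together with \eqref{eq:disc}, this gives $\pi_*\mu_{d_n}\to e_n$.
\end{proof}

\subsection{Convergence of the optimal values}

\begin{theorem}\label{thm:opt}
Assume that each weight $W_n$ in \eqref{eq:J} satisfies:
\begin{itemize}
\item[(A1)] $W_n$ is a nonnegative bounded Borel function with compact support;
\item[(A2)] $W_n$ is continuous and positive on a neighborhood of $\Ob$;
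\item[(A3)] on every line that meets $\Ob$, the discontinuity points of $W_n:\R^2\to\R$ form a set of zero length.
\end{itemize}
Define
\[
J_\infty=\sum_{n=1}^N\Big(\int_{\cL_{d_n}}W_n\,dx+\int T_{W_n}\,d\nu_{d_n}\Big).
\]
Then
\[
\lim_{k\to\infty}\ \inf_{q\in U}J_k(q)=\lim_{\kappa\to\infty}\ \limsup_{k\to\infty}\ \inf_{q\in U_\kappa}J_k(q)=J_\infty .
\]
Moreover, if $q_k\in U$ and $J_k(q_k)\to J_\infty$, then the measures $|\psi(q_k,k,d_n)|^2dx$ are locally bounded as $k\to\infty$, and each of their accumulation points minimizes $\int W_n\,de$ over $\cE_{d_n}$.
\end{theorem}

\begin{proof}
By (A3) and polar coordinates centered in $\Omega$, the discontinuity set of $W_n$ has zero area. By (A2), (A3) and \eqref{eq:e}, it is negligible for every element of $\cE_{d_n}$. The map $e\mapsto\int W_n\,de$, defined on nonnegative Radon measures, is thus continuous at each point of $\cE_{d_n}$.

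Let $q_k\in U$ be such that $J_k(q_k)$ is bounded along a sequence $k\to\infty$. This holds for almost minimizers, since $J_k(0)=\sum_n\int W_n\,dx$. By (A1) and (A2), the waves are bounded in $L^2$ near $\Ob$. By Theorem \ref{thm:nec}, along a subsequence, their energy densities converge to some $e_n\in\cE_{d_n}$. Lemma \ref{lem:dual} gives
\[
J_k(q_k)\to\sum_n\int W_n\,de_n\ge J_\infty ,
\]
with equality only if each $e_n$ is a minimizer. This proves the lower bounds and the last assertion.

Conversely, given $\eta>0$, Lemma \ref{lem:dual} provides $e_n\in\cE_{d_n}$ with $\sum_n\int W_n\,de_n<J_\infty+\eta$. By continuity and Theorem \ref{thm:suf}(a), there are $q_k\in U\cap C_c^\infty(\Omega)$ with $\|\nabla q_k\|_{L^\infty}\le C$ and $J_k(q_k)<J_\infty+2\eta$ for all large $k$. They belong to $U_\kappa$ for $\kappa\ge C|\Omega|$.
\end{proof}

\begin{rem}
Let $\Omega_0\supset\Ob$ be bounded, open and convex. Then $W=\one_{\Omega_0}$ satisfies (A1)--(A3), and
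\[
T_W(x)=\min_{z\in\Ob}\Big(\frac{|x-z|}{c}+\dist(z,\partial\Omega_0)\Big).
\]
This proves \eqref{eq:intro}.
\end{rem}

\begin{rem}
Theorem \ref{thm:opt} shows that a large fixed bound on the total variation costs little at all sufficiently high frequencies. It does not decide whether discrete minimizers have bounded variation under mesh refinement at a fixed frequency, as conjectured in \cite{CRS}.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Example 1: concentric squares}
The damping test of \cite{CRS} has the geometry
\[
\Omega=\big(\tfrac L4,\tfrac{3L}4\big)^2,\qquad\Omega_0=\big(\tfrac L6,\tfrac{5L}6\big)^2,\qquad d=(0,1).
\]
The flat bottom has cost $|\Omega_0|=\frac49L^2$, and $|\Omega_0\cap\cL_d|=(\frac49-\frac7{24})L^2$. The incident flux has mass $L/2$ and is carried by the lower side of $\Omega$, where $T_W=L/12$. For all $0<\alpha<1$ and $\Lambda>0$, formula \eqref{eq:intro} gives
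\[
\lim_{k\to\infty}\inf_{q\in U}\int_{\Omega_0}|\psi|^2dx=\frac{7}{36}L^2=\frac7{16}|\Omega_0| .
\]

The limit problem has a unique minimizer. Indeed, $m$ has mass $L/2$, and every half-line issued from $\Ob$ has length at least $L/12$ in $\Omega_0$. Optimality in \eqref{eq:e} therefore forces $\rho=0$. It follows that $\pi_*m=\nu_d$, and then that $\omega=-d$ for $m$-almost every $(z,\omega)$. For every asymptotically optimal family, $|\psi|^2$ thus converges weakly to $2$ in the strip in front of $\Omega$, to $0$ on $\Omega$ and behind it, and to $1$ elsewhere.

This agrees qualitatively with the stronger damping over the design region reported in \cite{CRS}. Their domain is only five wavelengths wide and has an impedance boundary, so the value $7/16$ is not a prediction for their computation.

\subsection{Example 2: a lateral exit}
Take $\Omega=(0,1)^2$, $d=(0,1)$ and $\Omega_0=(-3,1+b)\times(-3,3)$, with $0<b<1$. On the lower side of $\Omega$ we have $T_W(x)=b+(1-x_1)/c$. The optimal cost therefore tends to
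\[
|\Omega_0|-3+b+\frac1{2c}.
\]
The optimal flow turns by a right angle, runs along the lower side at the maximal speed, and leaves on the right. Here the value depends on the upper bound on the depth.

\subsection{Example 3: sheltering a harbor}
Let $E\subset\R^2$ be compact. There are bathymetries $q_k\in U$ whose waves stay bounded in $L^2$ near $\Ob$ and satisfy $\int_E|\psi|^2dx\to0$ if and only if $|E\cap\cL_d|=0$. The condition is necessary because $\psi\e{-\ii kd\cdot x}\rightharpoonup1$ on $\cL_d$, by Lemma \ref{lem:in}. For sufficiency, apply Theorem \ref{thm:suf}(b) with $\rho=0$ and $m=\nu_d\otimes\delta_{-d}$. Then $e\le2\,\one_{\cL_d}dx$, so $e(E)=0$. With bounded energy, the region that can be calmed is thus exactly the design region together with its geometric shadow.

\end{document}
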